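# Finding the Stable Modes of a Kernel Density Estimate in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose the mean-shift heuristic would converge quickly if it were started next to the highest mode of a Gaussian kernel density estimate (KDE) on $n$ points in $\mathbb R^d$. Can that mode be found in polynomial time without such a start? In high dimension the known algorithms take quasi-polynomial time, even for constant relative error.

We show that it can. Call a mode *$\kappa$-stable* if the Jacobian of mean-shift at that point has norm at most $1-\kappa$. In every dimension, there are only $n^{O(\log(1/\kappa))}$ such modes with at least half the maximum density. All of them can be located to within distance $\varepsilon$ in time $n^{O(\log(1/\kappa))}\,\mathrm{poly}(d)\log\frac1\varepsilon$. Nothing is assumed about the KDE away from these modes. For fixed $\kappa$, we also obtain a polynomial-time approximation scheme when stability fails in $O(\log n/(\log\log n)^2)$ directions; it can never fail in more than $O(\log n)$. The main tool is a dimension-free packing bound, proved by combining an extremal ellipsoid with the subgaussian comparison theorem.

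## 1 Introduction

A kernel density estimate turns a finite point set into a smooth density by placing a bump on each point. Its high local maxima, or *modes*, serve as typical values and as cluster centers. They are usually sought with *mean-shift* [6, 11], which repeatedly moves a point to a kernel-weighted average of the data.

The local behavior of mean-shift is well understood: it converges linearly near any mode with a negative definite Hessian [5]. The same condition is a standard hypothesis in the statistics of mode estimation [7]. However, it concerns a single point. Elsewhere the KDE may have many competing peaks, or a wide plateau of almost the same height. In this paper we prove that the local condition is nevertheless enough for *global* optimization in polynomial time.

**Problem Definition.** For a multiset $P$ of $n\ge2$ points in $\mathbb R^d$, let
$$\overline{\mathcal G}_P(x)=\frac1n\sum_{p\in P}e^{-\|x-p\|^2/2},\qquad \phi=\log\overline{\mathcal G}_P,\qquad \phi^*=\max_x\phi(x).$$
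Other bandwidths reduce to this one by scaling. As in [13], we are given a lower bound $\rho\le\max_x\overline{\mathcal G}_P(x)$, and $\rho=1/n$ is always valid. Put $L=1+\log(1/\rho)$.

Let $\mu_x$ be the distribution on $P$ with $\mu_x(p)\propto e^{-\|x-p\|^2/2}$. The mean-shift map is $m(x)=\mathbb E_{\mu_x}[p]=x+\nabla\phi(x)$, and its Jacobian is
$$\nabla m(x)=\mathrm{Cov}(\mu_x)=I+\nabla^2\phi(x).$$
At every mode $z$ we have $m(z)=z$ and $0\preceq\nabla m(z)\preceq I$. For $\kappa\in(0,\frac12]$, we call a mode $z$

- *high* if $\overline{\mathcal G}_P(z)\ge\frac12\max_x\overline{\mathcal G}_P(x)$;
- *$(\kappa,q)$-stable* if at most $q$ eigenvalues of $\nabla m(z)$ exceed $1-\kappa$;
- *$\kappa$-stable* if it is $(\kappa,0)$-stable, that is, if $\nabla^2\phi(z)\preceq-\kappa I$.

The algorithms receive $\kappa$ and $q$, an error $\varepsilon\le\frac12$ and a failure probability $\beta\le\frac12$. We count operations on real numbers, including $\exp$ and $\log$. The notation $\mathrm{poly}(n,d)$ may hide a polynomial in $\log(2+\operatorname{diam}P)$. All constants in $O(\cdot)$ are absolute.

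**Known Results.** Lee, Li, Musco, Phillips and Tai [13] combined random projection with polynomial system solving. For constant $\varepsilon$, they find a point with $(1-\varepsilon)$ times the maximum density in time $O(nd)+(\log n)^{O(\log^3n)}$. Enumerating sparse averages of the data takes time $d\cdot n^{O(\log n)}$; see [16, 21]. Luo, Musco and Widdershoven [16] extended the projection method to other kernels, proved NP-hardness for the box kernel, and left polynomial time for the Gaussian kernel open. Polynomial time was known when $d$ or $\rho$ is constant [13]. We know of no earlier polynomial bound in high dimension under a local condition at the mode.

**Related Work.** A Gaussian KDE can have more modes than points [8], and the general upper bounds of [2, 18] are at least exponential in $n$.

Our proof uses the subgaussian comparison theorem of Talagrand [22], in the form van Handel [24] derived using an argument of Liu [15]. We also adapt the softmax coupling from the solution of Talagrand's convexity problem by Hua, Song and Tudose [12]. Our sampling step is Maurey's empirical method [19], inside a halving scheme reminiscent of Marx's algorithm for closest substring [17]. Passing to an extremal, well-spread sub-distribution is in the spirit of the sunflower bounds of [1]. The packing bound resembles reverse Minkowski theorems for lattices [14, 20], although no group structure is available here.

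**Our Approach and Result.** Suppose we know a point within distance $R$ of a high mode. A sampled version of mean-shift halves this distance with probability $e^{-O(L)}$ (Section 2). About $\log L$ halvings are needed, so this alone takes time $n^{O(\log\log n)}$. The difficulty is to avoid paying $e^{\Theta(L)}$ at every scale.

We therefore generate many candidates at each scale and prune them with a convex program, which tests whether a candidate could be near a stable mode. Our main lemma says that only $\exp(O(R\sqrt L/\kappa))$ well-separated candidates survive (Section 3). These exponents form a geometric series, which gives polynomial time (Section 4).

**Theorem 1 (Stable modes).** *Every $P\subset\mathbb R^d$ has at most $(2/\rho)^{O(\log(1/\kappa))}$ high $\kappa$-stable modes. In time*
$$\mathrm{poly}(n,d)\cdot(2/\rho)^{O(\log(1/\kappa))}\cdot\log\tfrac1\varepsilon\cdot\log\tfrac1\beta$$
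*we can compute a list that, with probability at least $1-\beta$, contains a point within distance $\varepsilon$ of each of them. In that event, if some global maximizer $x^*$ is $\kappa$-stable, the best listed point $x'$ satisfies $\overline{\mathcal G}_P(x')\ge(1-\varepsilon)\overline{\mathcal G}_P(x^*)$.*

**Theorem 2 (Degenerate modes).** *If some global maximizer $x^*$ is $(\kappa,q)$-stable, then with probability at least $1-\beta$ we can find $x'$ with $\overline{\mathcal G}_P(x')\ge(1-\varepsilon)\overline{\mathcal G}_P(x^*)$ in time*
$$\mathrm{poly}(n,d)\cdot\exp\Big(O\big(L\log\tfrac1{\kappa\varepsilon}+\sqrt{qL}\,\log 2L\big)\Big)\cdot\log\tfrac1\beta .$$

Fix $\kappa$ and take $\rho=1/n$. Then the time in Theorem 1 is polynomial in $n$, $d$ and $\log\frac1\varepsilon$. Theorem 2 is a polynomial-time approximation scheme whenever $q=O(\log n/(\log\log n)^2)$.

Every input satisfies the hypothesis of Theorem 2 with $q=4L$, by Lemma 4(a), but the resulting bound $n^{O(\log\log n+\log(1/\varepsilon))}$ is not polynomial. So we do not obtain polynomial time for all inputs. We show that any hard input must have a mode that is almost flat in nearly as many directions as possible.

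The exponent in Theorem 1 has to grow as $\kappa\to0$ (Section 5). We do not know its exact order.

**Theorem 3 (Dependence on stability).** *For arbitrarily small $\kappa$, there are point sets with arbitrarily small valid $\rho$ that have $(1/\rho)^{\Omega(\log\log(1/\kappa))}$ high $\kappa$-stable modes.*

## 2 KDE mode finding via sampled mean-shift

We write $\langle M,N\rangle=\operatorname{tr}(MN)$ for symmetric matrices, and $M_+$ for the positive part of $M$. We often use the Gibbs variational inequality
$$\mathbb E_w[h]\le \mathrm{KL}(w\|w')+\log\mathbb E_{w'}[e^h].\tag{1}$$
Let $u$ be uniform on $P$. For a distribution $w$ on $P$, define
$$\mathcal E(w,x)=-\mathrm{KL}(w\|u)-\tfrac12\mathbb E_w\|p-x\|^2 .$$
This is concave in $w$. Expanding the definition of $\mu_x$ gives
$$\mathcal E(w,x)=\phi(x)-\mathrm{KL}(w\|\mu_x)\le\phi^*,\tag{2}$$
$$\log\mathbb E_{\mu_x}e^{\langle v,p-x\rangle}=\phi(x+v)-\phi(x)+\tfrac12\|v\|^2 .\tag{3}$$

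**Lemma 4.** *There is a constant $C_0\ge2$ such that, for every high mode $z$ and every $y\in\mathbb R^d$:*

(a) *$\mathrm{KL}(\mu_z\|u)\le L$ and $\operatorname{tr}\nabla m(z)=\mathbb E_{\mu_z}\|p-z\|^2\le2L$;*

(b) *$\phi(y)\ge\phi(z)-\frac12\|y-z\|^2$;*

(c) *$\mathrm{KL}(\mu_z\|\mu_y)\le C_0\|y-z\|^2$;*

(d) *if $z$ is $\kappa$-stable and $\|y-z\|\le\kappa/C_0$, then $\|m(y)-z\|\le(1-\kappa/2)\|y-z\|$.*

*Proof.* Part (a) follows from $\mathcal E(\mu_z,z)=\phi(z)\ge-L$.

Let $\psi(v)$ be the quantity (3) at $x=z$. Since $\mu_z$ has mean $z$, we have $\psi(v)=\mathrm{KL}(\mu_z\|\mu_{z+v})\ge0$, which gives (b). Also $\psi(v)\le1+\frac12\|v\|^2$, which gives (c) when $\|y-z\|\ge1$.

If $\|x-z\|\le1$, then $\phi(x)\ge\phi^*-\frac32$ by (b). So (3) gives $\mathbb E_{\mu_x}e^{\pm\langle v,p-x\rangle}\le e^2$ for every unit vector $v$. The third derivatives of $\phi$ along unit vectors are third central moments of $\mu_x$, so they are bounded by an absolute constant $C$. Hence $\|\nabla m(x)-\nabla m(z)\|\le C\|x-z\|$ on this ball, which proves (d). It also proves the rest of (c), because $\psi(0)=0$, $\nabla\psi(0)=0$ and $\nabla^2\psi(v)=\nabla m(z+v)$. ∎

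Algorithm 1 replaces the mean of $\mu_c$ by the mean of a sample whose size depends on the current scale.

> **Algorithm 1: Refine$(c,R,r)$**
> 1. While $R>r$: replace $c$ by the average of $\lceil16L/R^2\rceil$ independent samples from $\mu_c$, and then halve $R$.
> 2. Return $c$.

**Lemma 5.** *There is a constant $C_1$ such that, for every high mode $z$:*

(a) *a uniformly random $p\in P$ satisfies $\|p-z\|\le2\sqrt L$ with probability at least $\frac14e^{-2L}$;*

(b) *if $\|c-z\|\le R\le2\sqrt L$, then Refine$(c,R,r)$ returns a point within distance $r$ of $z$ with probability at least $(2+2R/r)^{-C_1L}$.*

*Proof.* Suppose an event has probability at least $\frac12$ under $w$ and probability $a$ under $w'$. Data processing gives $\mathrm{KL}(w\|w')\ge\frac12\log\frac1a-\log2$, so $a\ge\frac14e^{-2\mathrm{KL}(w\|w')}$. Part (a) follows from this, Lemma 4(a) and Markov's inequality.

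For (b), consider one iteration and let $b=\lceil16L/R^2\rceil$. The average of $b$ samples from $\mu_z$ has mean squared distance at most $2L/b\le R^2/8$ from $z$. It is therefore within $R/2$ of $z$ with probability at least $\frac12$. By Lemma 4(c),
$$\mathrm{KL}(\mu_z^{\otimes b}\|\mu_c^{\otimes b})\le C_0bR^2\le20C_0L .$$
So the same event has probability at least $\frac14e^{-40C_0L}$ when we sample from $\mu_c$. There are at most $\log_2(2+2R/r)$ iterations. ∎

## 3 A packing bound for KDE mode finding

Density alone cannot distinguish a point near a stable mode from a point on a plateau. We therefore penalize large second moments. For $\eta\in(0,\frac12]$, define
$$\phi_\eta(x)=\max_w\Big\{\mathcal E(w,x)-\eta^2\operatorname{tr}\big(\mathbb E_w[(p-x)(p-x)^T]-(1-\kappa)I\big)_+\Big\},$$
where $w$ ranges over all distributions on $P$. By (2), $\phi_\eta\le\phi^*$. The objective is concave in $w$. So for $x$ in the convex hull of $P$, the ellipsoid method computes a number in $[\phi_\eta(x)-1,\phi_\eta(x)]$ in time $\mathrm{poly}(n,d)$.

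**Observation 6.** *If $z$ is a high $(\kappa,q)$-stable mode, then $\phi_\eta(x)\ge\phi^*-1-\|x-z\|^2-\eta^2\kappa q$ for all $x$.*

*Proof.* Take $w=\mu_z$. Then $\mathcal E(w,x)=\phi(z)-\frac12\|x-z\|^2$, and the second moment matrix is $\nabla m(z)+(x-z)(x-z)^T$. The trace in the penalty is thus at most $\kappa q+\|x-z\|^2$. ∎

The goal of this section is to show that few well-separated points have large $\phi_\eta$.

**Lemma 7 (Packing bound).** *There are constants $A,B\ge4$ with the following property. Let $0<\eta\le\kappa/B$ and $\delta\ge1$. Let $\mathcal X$ be a finite subset of a ball of radius $D\le\eta\sqrt L$. Suppose that $\phi_\eta(x)\ge\phi^*-\delta$ for all $x\in\mathcal X$, and that $\|x-x'\|^2\ge A\delta/\kappa$ for all distinct $x,x'\in\mathcal X$. Then*
$$|\mathcal X|\le2\exp\big(4D\sqrt L/\eta\big).$$

In outline, we put a distribution $\nu$ on $\mathcal X$, with total variance about $V$ and log-Laplace transform $\Lambda$. We then draw a data point $p$ from the optimal $w$ of a random member of $\mathcal X$. Because the density at the mean of $\nu$ cannot exceed the maximum, $\mathbb E\Lambda(p)$ is at least about $V/2$. If $\Lambda$ were quadratic, stability would make it at most about $(1-\kappa)V/2$, forcing $V$ to be small.

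A Taylor expansion cannot justify treating $\Lambda$ as quadratic, since $\langle x,p\rangle$ is typically large. The next two subsections provide a substitute.

### 3.1 An extremal ellipsoid

We choose $\nu$ by solving a second mode finding problem, on $\mathcal X$ itself, in which the shape of the kernel is also optimized. This is used only in the analysis.

**Lemma 8.** *Let $\eta\le\frac1{10}$, and let $\mathcal X$ be a nonempty finite subset of a ball of radius $D$, where $1\le D\le\eta\sqrt L$. After a translation, there are a distribution $\nu$ on $\mathcal X$ with mean zero, a number $t>0$ and a matrix $T\succeq tI$ with the following properties. Write*
$$V=8Lt+\operatorname{tr}(T-tI),\qquad\Lambda(v)=\log\mathbb E_\nu e^{\langle v,x\rangle}.$$

(a) *$|\mathcal X|\le\exp(4D\sqrt L/\eta)/\max_x\nu(x)$.*

(b) *$\|T\|\le\eta^2$, and $0\le\Lambda(v)\le\frac12\eta^2\|v\|^2$ for all $v$.*

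(c) *$\mathbb E_\nu\|x\|^2=V-1$. If $g\sim N(0,\tau I)$ with $\tau\le1/\eta$, then $\mathbb E\Lambda(g)\le\frac\tau2(1+4\eta)V$.*

(d) *For every $v$ and every matrix $Q$ with $0\preceq Q\preceq I$,*
$$\langle I-Q,\nabla^2\Lambda(v)\rangle\ge(1-4\eta)V-1-(1+\eta)\langle Q,T\rangle-2\eta\Lambda(2v).$$

*Proof.* A *shape* is a pair $(S,s)$ with $s>0$ and $S\succeq sI$. Define
$$\mathcal R(S,s)=\frac{8Ls+\operatorname{tr}(S-sI)}{2\eta^2}+\frac1{2s},\qquad Z(c,S)=\sum_{x\in\mathcal X}e^{-\frac12(x-c)^TS^{-1}(x-c)} .$$
Choose a center $c$ and a shape that maximize $\log Z-\mathcal R$. The maximum exists because $Z\le|\mathcal X|$, the sublevel sets of $\mathcal R$ are compact, and $Z\to0$ uniformly on them as $\|c\|\to\infty$. Translate so that $c=0$, and set
$$\nu(x)=e^{-\frac12x^TS^{-1}x}/Z(0,S),\qquad T=S^2/\eta^2,\qquad t=s^2/\eta^2 .$$
Maximality says that, for every center $c'$ and shape $(S',s')$,
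$$\log\mathbb E_\nu\exp\Big(\tfrac12x^TS^{-1}x-\tfrac12(x-c')^TS'^{-1}(x-c')\Big)\le\mathcal R(S',s')-\mathcal R(S,s).\tag{4}$$

*Part (a).* Compare with the center of the ball and the shape $(s_0I,s_0)$, where $s_0=\eta D/(2\sqrt L)$. This gives
$$\log Z(0,S)-\mathcal R(S,s)\ge\log|\mathcal X|-\frac{D^2+1}{2s_0}-\frac{4Ls_0}{\eta^2}\ge\log|\mathcal X|-\frac{4D\sqrt L}\eta .\tag{5}$$
Now use $\mathcal R\ge0$ and $\nu(x)\le1/Z(0,S)$.

*Part (b).* Keeping the shape and taking $c'=Sv$ in (4) gives $\Lambda(v)\le\frac12v^TSv$. Hence $\nu$ has mean zero, $\Lambda\ge0$ and $\mathrm{Cov}(\nu)\preceq S$. It remains to show $\|S\|\le\eta^2$.

By (5), $4Ls/\eta^2\le\mathcal R(S,s)\le4D\sqrt L/\eta\le4L$, so $s\le\eta^2$. Now let $v$ be a unit eigenvector of $S$ with eigenvalue $a>s$. This eigenvalue can be varied in both directions, and the first-order condition is $\mathbb E_\nu\langle v,x\rangle^2=a^2/\eta^2$. The left side is at most $a$, so $a\le\eta^2$.

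*Part (c).* For $|\theta|\le1/\eta$, consider the shape
$$S_\theta=(S^{-1}+\theta I)^{-1},\qquad s_\theta=\frac s{1+\theta s}.$$
Differentiation gives
$$2\frac{d}{d\theta}\mathcal R(S_\theta,s_\theta)=1-V_\theta,\qquad\text{where }V_\theta=\frac{8Ls_\theta^2+\operatorname{tr}(S_\theta^2-s_\theta^2I)}{\eta^2}.\tag{6}$$
The function $a\mapsto a^2/(1+\theta a)^2$ has derivative $2a/(1+\theta a)^3$. On $[0,\eta^2]$ this lies between $(1-4\eta)2a$ and $(1+4\eta)2a$. Integrating from $0$ to $s$, and from $s$ to each eigenvalue of $S$, yields
$$(1-4\eta)V\le V_\theta\le(1+4\eta)V.\tag{7}$$
The first-order condition at $\theta=0$ is $\mathbb E_\nu\|x\|^2=V-1$. Jensen's inequality, followed by (4) with $c'=0$ and $\theta=-\tau$, gives
$$\mathbb E\Lambda(g)\le\log\mathbb E_\nu e^{\tau\|x\|^2/2}\le\tfrac\tau2(1+4\eta)V .$$

*Part (d).* Let $\nu_v(x)\propto\nu(x)e^{\langle v,x\rangle}$, and let $\Sigma=\nabla^2\Lambda(v)$ be its covariance. Since $\Lambda$ is convex and nonnegative,
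$$\mathrm{KL}(\nu_v\|\nu)=\langle v,\nabla\Lambda(v)\rangle-\Lambda(v)\le\Lambda(2v).$$
Put $\lambda=1/\eta$ and $S'=(S^{-1}+\lambda(I-Q))^{-1}$. Then $S'\succeq S_\lambda$, so $(S',s_\lambda)$ is a shape. Let $c'$ be the mean of $\nu_v$. Under $\nu_v$, the exponent in (4) has expectation at least $\frac12\langle S^{-1}-S'^{-1},\Sigma\rangle$. So (1), (4), (6) and (7) give
$$-\lambda\langle I-Q,\Sigma\rangle\le2\Lambda(2v)+\lambda\big(1-(1-4\eta)V\big)+\eta^{-2}\operatorname{tr}(S'-S_\lambda).\tag{8}$$
The matrix $N=\lambda S_\lambda^{1/2}QS_\lambda^{1/2}$ satisfies $0\preceq N\preceq\frac\eta{1+\eta}I$. Therefore
$$S'=S_\lambda^{1/2}(I-N)^{-1}S_\lambda^{1/2}\preceq S_\lambda+(1+\eta)\lambda S_\lambda QS_\lambda .$$
As $S_\lambda^2\preceq S^2$, the last term of (8) is at most $(1+\eta)\lambda\langle Q,T\rangle$. Divide (8) by $\lambda$. ∎

### 3.2 From the data to a Gaussian

Lemma 8 bounds $\Lambda$ at Gaussian points and controls its Hessian. To bound $\Lambda$ at a data point, we join that point to a Gaussian by a diffusion of bounded rate.

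**Lemma 9.** *There is a constant $\sigma\ge1$ with the following property. Suppose $\mathcal E(w,0)\ge\phi^*-\Delta$ with $\Delta\ge1$, and let $p\sim w$. Then there are a vector $\xi=\xi(p)$ and a martingale*
$$M_\theta=\xi+\sigma\int_0^\theta\Gamma_{\theta'}\,dW_{\theta'}\qquad(0\le\theta\le1),$$
*where $W$ is a Brownian motion independent of $p$ and each $\Gamma_\theta$ is symmetric, such that*
$$\mathbb E\|p-\xi\|^2\le24\sigma^2\Delta,\qquad 0\preceq\Gamma_\theta\preceq I,\qquad M_1\sim N(0,\sigma^2I).$$

The proof is in Appendix A. It starts from (3), which says that $\mu_x$ is nearly subgaussian wherever $\phi(x)$ is close to $\phi^*$.

### 3.3 Proof of the packing bound

*Proof of Lemma 7.* We will take $B\ge10\sigma^2$, so that $\eta\le\frac1{10}$ and $4\sigma^2\le1/\eta$. The constants in $O(\cdot)$ below do not depend on $A$ or $B$.

We may assume $|\mathcal X|\ge2$. Then $A\delta/\kappa\le4D^2$, so $1\le\delta\le D^2\le L$. Apply Lemma 8, translating $P$ together with $\mathcal X$. We will show that $V=O(\delta/\kappa)$, and for this we may assume $V\ge\delta$.

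For $x\in\mathcal X$, let $w_x$ attain the maximum in $\phi_\eta(x)$. By (2),
$$\mathcal E(w_x,x)\ge\phi^*-\delta,\qquad \mathbb E_{w_x}[(p-x)(p-x)^T]\preceq(1-\kappa)I+N_x,\tag{9}$$
where $N_x\succeq0$ and $\operatorname{tr}N_x\le\delta/\eta^2$. The first inequality also gives $\mathbb E_{w_x}\|p-x\|^2\le2(L+\delta)\le4L$. Draw $X\sim\nu$ and then $p\sim w_X$, and let $\bar w$ be the law of $p$.

*Step 1: a lower bound on $\mathbb E\Lambda(p)$.* In terms of the mutual information $\mathcal I(X;p)$,
$$\mathcal E(\bar w,0)=\mathbb E\,\mathcal E(w_X,0)+\mathcal I(X;p)=\mathbb E\,\mathcal E(w_X,X)+\tfrac12\mathbb E\|X\|^2-\mathbb E\langle X,p\rangle+\mathcal I(X;p).$$
Applying (1) to the law of $X$ given $p$ shows $\mathcal I(X;p)\ge\mathbb E\langle X,p\rangle-\mathbb E\Lambda(p)$. Since $\mathcal E(\bar w,0)\le\phi^*$, we obtain
$$\mathbb E\Lambda(p)\ge\tfrac12(V-1)-\delta.\tag{10}$$

*Step 2: replacing $p$ by $\xi$.* Let $\bar p_x$ be the mean of $w_x$. For every $y$,
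$$\mathcal E(w_x,y)=\mathcal E(w_x,\bar p_x)-\tfrac12\|y-\bar p_x\|^2 .$$
Taking $y=x$ and using (2) and (9) gives $\|\bar p_x-x\|^2\le2\delta$. Taking $y=0$ then gives $\mathcal E(w_x,0)\ge\phi^*-3\delta-\|x\|^2$. By concavity, $\mathcal E(\bar w,0)\ge\phi^*-4V$.

Apply Lemma 9 to $\bar w$, and put $\zeta=p-\xi$. Then $\mathbb E\|\zeta\|^2=O(V)$. Since $M$ is a martingale and $\Lambda$ is convex, Lemma 8(c) gives
$$\mathbb E\Lambda(2M_\theta)\le\mathbb E\Lambda(2M_1)=O(V)\qquad(0\le\theta\le1).\tag{11}$$
Write $p$ as the convex combination $(1-\eta)\xi+\frac\eta2(2\xi)+\frac\eta2(2\zeta/\eta)$. Lemma 8(b) gives $\Lambda(\xi)\ge0$ and $\Lambda(2\zeta/\eta)\le2\|\zeta\|^2$. Together with (11) at $\theta=0$, this shows
$$\mathbb E\Lambda(p)\le\mathbb E\Lambda(\xi)+O(\eta V).\tag{12}$$

*Step 3: a quadratic bound on $\mathbb E\Lambda(\xi)$.* Put $Q_\theta=I-\Gamma_\theta^2$, so that $0\preceq Q_\theta\preceq I$. Since $\mathbb E[M_1M_1^T]=\sigma^2I$, the Itô isometry gives
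$$\sigma^2\int_0^1\mathbb E[Q_\theta]\,d\theta=\mathbb E[\xi\xi^T].\tag{13}$$
The gradient and Hessian of $\Lambda$ are bounded, so Itô's formula gives
$$\mathbb E\Lambda(\xi)=\mathbb E\Lambda(M_1)-\frac{\sigma^2}2\int_0^1\mathbb E\langle I-Q_\theta,\nabla^2\Lambda(M_\theta)\rangle\,d\theta .$$
Bound the first term by Lemma 8(c), and the integrand by Lemma 8(d) and (11). The two leading terms $\sigma^2V/2$ cancel. By (13), what remains is
$$\mathbb E\Lambda(\xi)\le\tfrac{1+\eta}2\,\mathbb E[\xi^TT\xi]+O(\eta V+1).\tag{14}$$

*Step 4: using stability.* Split $T=tI+(T-tI)$. By (9), $\|T\|\le\eta^2$ and $\kappa\le\frac12$,
$$\mathbb E[(p-X)^TT(p-X)]\le4Lt+(1-\kappa)\operatorname{tr}(T-tI)+\delta\le(1-\kappa)V+\delta .$$
We have $\xi=(p-X)+X-\zeta$. In the norm $Y\mapsto(\mathbb E[Y^TTY])^{1/2}$, both $X$ and $\zeta$ have size $O(\eta\sqrt V)$. The triangle inequality therefore gives
$$\mathbb E[\xi^TT\xi]\le(1-\kappa)V+\delta+O(\eta V).\tag{15}$$

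*Conclusion.* Combining (10), (12), (14) and (15) yields $\kappa V\le C(\eta V+\delta)$ for an absolute constant $C\ge1$. Take $B=\max\{2C,10\sigma^2\}$ and $A=8C$. Then $V\le2C\delta/\kappa$.

For independent $X,X'\sim\nu$ we have $\mathbb E\|X-X'\|^2\le2V$. By the separation of $\mathcal X$,
$$\Pr[X\ne X']\le\frac{2V\kappa}{A\delta}\le\frac12 .$$
Hence $\max_x\nu(x)\ge\frac12$, and Lemma 8(a) finishes the proof. ∎

## 4 Final Algorithms

Both algorithms repeat one randomized trial, which alternates sampling with pruning.

### 4.1 A Single Trial

> **Algorithm 2: Search$(\kappa,q,\varepsilon)$**
> 1. Pick $p\in P$ uniformly. Set $R=\kappa\sqrt L/(2B)$ and $c=\text{Refine}(p,2\sqrt L,R)$.
> 2. While $q\le L/(512A)$ and $R^2\ge128A/\kappa$:
>    - (i) Set $\delta=\kappa R^2/(16A)$, $r=\sqrt{\delta/8}$ and $\eta=\min\{\kappa/B,\ R/\sqrt{128Aq}\}$. If $q=0$, this means $\eta=\kappa/B$.
>    - (ii) Run Refine$(c,R,r)$ independently $\lceil(2+2R/r)^{C_1L}\rceil$ times. Keep the outputs within distance $2R$ of $c$. If there are none, return $c$.
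>    - (iii) Estimate $\phi_\eta$ at each kept point from below, with error at most $1$. Discard the points whose estimate is more than $\delta/2$ below the largest.
>    - (iv) Let $\mathcal X$ be a maximal subset of the remaining points with pairwise distances at least $R/4$.
>    - (v) Replace $c$ by a uniformly random point of $\mathcal X$, and halve $R$.
> 3. Return Refine$(c,R,\varepsilon)$.

**Lemma 10.** *Algorithm 2 runs in time $\mathrm{poly}(n,d)\,(1/\kappa\varepsilon)^{O(L)}$. There is a constant $C_2$ such that, for each high $(\kappa,q)$-stable mode $z$, the output is within distance $\varepsilon$ of $z$ with probability at least*
$$\alpha=\exp\Big(-C_2\big(L\log\tfrac1{\kappa\varepsilon}+\sqrt{qL}\,\log2L\big)\Big).$$

*Proof.* The loop has $O(\log2L)$ iterations. In each, $R/r=O(\kappa^{-1/2})$, so there are $(1/\kappa)^{O(L)}$ candidates. Every call to Refine draws $\mathrm{poly}(L/\kappa\varepsilon)$ samples. This gives the running time.

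We now bound the probability of maintaining the invariant $\|c-z\|\le R$. By Lemma 5, it holds after Step 1 with probability at least $\kappa^{O(L)}$.

Suppose it holds at the start of an iteration. With probability at least $\frac12$, some output $y$ in (ii) has $\|y-z\|\le r\le R/4$, and such a $y$ is kept. Assume this happens.

We have $\delta\ge8$ and $\eta^2\kappa q\le\delta/8$. By Observation 6, the estimate at $y$ is at least $\phi^*-2-\delta/4\ge\phi^*-\delta/2$. No estimate exceeds $\phi^*$. Hence $y$ survives (iii), and every survivor $x$ has $\phi_\eta(x)\ge\phi^*-\delta$. By maximality, some point of $\mathcal X$ is within $R/4+r\le R/2$ of $z$.

The points of $\mathcal X$ have pairwise squared distances at least $R^2/16=A\delta/\kappa$. Also $2R\le\eta\sqrt L$, because $R\le\kappa\sqrt L/(2B)$ and $q\le L/(512A)$. So Lemma 7 applies with $D=2R$. The iteration thus preserves the invariant with probability at least
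$$\tfrac14\exp\big(-8R\sqrt L/\eta\big)\ge\tfrac14\exp\Big(-8BR\sqrt L/\kappa-8\sqrt{128AqL}\Big).$$
Since $R$ halves each time, the terms $8BR\sqrt L/\kappa$ sum to at most $8L$. The whole loop therefore preserves the invariant with probability at least $\exp(-O(L+\sqrt{qL}\log2L))$.

Finally, apply Lemma 5 to Step 3. If $q\le L/(512A)$, then $R=O(\kappa^{-1/2})$ at that point, and the step succeeds with probability at least $(\kappa\varepsilon)^{O(L)}$. Otherwise it succeeds with probability at least $\exp(-O(L\log(2L/\varepsilon)))$. This is enough, because in that case $L=O(\sqrt{qL})$. ∎

### 4.2 Algorithm for Stable Modes

**Theorem 11 (restated Theorem 1).** *There are at most $(2/\rho)^{O(\log(1/\kappa))}$ high $\kappa$-stable modes. With probability at least $1-\beta$, we can list a point within distance $\varepsilon$ of each in time $\mathrm{poly}(n,d)\,(2/\rho)^{O(\log(1/\kappa))}\log\frac1\varepsilon\log\frac1\beta$. If one of these modes is a global maximizer, the best listed point then has at least $(1-\varepsilon)$ times the maximum density.*

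*Proof.* Use Search$(\kappa,0,\kappa/C_0)$. Here Lemma 10 gives
$$1/\alpha=(1/\kappa)^{O(L)}=(2/\rho)^{O(\log(1/\kappa))}.$$
Consider the ball of radius $\kappa/C_0$ around each high $\kappa$-stable mode. By Lemma 4(d), mean-shift started in such a ball converges to its center, so the balls are disjoint. Each contains the output with probability at least $\alpha$, so there are at most $1/\alpha$ of them.

Run $\lceil\alpha^{-1}\log\frac1{\alpha\beta}\rceil$ independent trials. By a union bound, every ball is hit with probability at least $1-\beta$. Then apply $O(\kappa^{-1}\log\frac1\varepsilon)$ mean-shift steps to each output. By Lemma 4(d), the outputs in these balls end within $\varepsilon$ of the centers. The last claim follows from Lemma 4(b). ∎

### 4.3 Algorithm for Degenerate Modes

**Theorem 12 (restated Theorem 2).** *If a global maximizer $x^*$ is $(\kappa,q)$-stable, then with probability at least $1-\beta$ we can find $x'$ with $\overline{\mathcal G}_P(x')\ge(1-\varepsilon)\overline{\mathcal G}_P(x^*)$ in time $\mathrm{poly}(n,d)\exp(O(L\log\frac1{\kappa\varepsilon}+\sqrt{qL}\log2L))\log\frac1\beta$.*

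*Proof.* Run Search$(\kappa,q,\varepsilon)$ independently $\lceil\alpha^{-1}\log\frac1\beta\rceil$ times, and return the output of largest density. By Lemma 10, with probability at least $1-\beta$ some output is within $\varepsilon$ of $x^*$. Lemma 4(b) then gives the guarantee. ∎

## 5 KDEs with Many Stable Modes

We truncate a periodic density whose smoothed version has a fine grid of shallow peaks.

**Theorem 13 (Theorem 3, in explicit form).** *Let $j\ge1$ be an integer and $\kappa=e^{-2\pi^2j^2}$. For every sufficiently large $d$, there is a set $P\subset\mathbb R^d$ with $\max\overline{\mathcal G}_P\ge\rho=e^{-50d}$ and at least $(2j+1)^d=(1/\rho)^{\Omega(\log\log(1/\kappa))}$ high $\kappa$-stable modes.*

*Proof.* Let $\omega=2\pi j$, $h(y)=\prod_i(1+\cos\omega y_i)$ and $g\sim N(0,I)$. Then
$$H(x):=\mathbb E\,h(x+g)=\prod_{i=1}^d(1+\kappa\cos\omega x_i).$$
This function has $(2j+1)^d$ global maximizers in $[-1,1]^d$. The balls of radius $1/\omega$ around them are disjoint, and $H\ge1$ on these balls. The Hessian of $\log H$ is diagonal, and on the balls its entries are
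$$-\kappa\omega^2\frac{\kappa+\cos\omega x_i}{(1+\kappa\cos\omega x_i)^2}\le-4\kappa .$$
So on the boundary of each ball, $\log H$ is at least $2\kappa/\omega^2$ below its maximum. The gradient and Hessian of $\log H$ on the balls are bounded independently of $d$.

Let $h_0$ equal $h$ on $\{\|y\|\le10\sqrt d\}$ and vanish elsewhere. Put $H_0(x)=\mathbb E\,h_0(x+g)$, so that $H_0\le H$ everywhere. On the balls, $H-H_0$ and its first two derivatives have norm at most
$$2^d\,\mathbb E\big[(1+\|g\|^2)\,\mathbf 1\{\|g\|>8\sqrt d\}\big],$$
which tends to $0$ as $d\to\infty$. For large $d$, each ball therefore contains an interior maximum of $H_0$ of height at least $\frac34\max H_0$, and $\nabla^2\log H_0\preceq-2\kappa I$ throughout the ball.

Fix such a $d$. Take finite subsets of $\{\|y\|\le10\sqrt d\}$ whose uniform distributions converge weakly to the density proportional to $h_0$. Their KDEs converge uniformly, with two derivatives, to a multiple of $H_0$. So one of these sets $P$ has a high $\kappa$-stable mode in every ball. It also satisfies $\overline{\mathcal G}_P(0)\ge e^{-50d}$. ∎

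## A Technical Proofs

We use three known results.

**Fact 14 (Subgaussian comparison [24, Theorem 1.1]).** *There is a constant $\sigma\ge1$ with the following property. Let $Y$ be a centered random vector in $\mathbb R^d$ with $\Pr[|\langle v,Y\rangle|>a]\le2e^{-a^2/2}$ for all unit vectors $v$ and all $a\ge0$. Then $\mathbb Ef(Y)\le\mathbb Ef(g)$ for every convex $f:\mathbb R^d\to\mathbb R$, where $g\sim N(0,\sigma^2I)$.*

**Fact 15 (Dual form of the Gaussian transportation inequality [3, 23]).** *Let $g\sim N(0,\sigma^2I)$, let $f$ be Lipschitz, and let $h(x)=\inf_y\{f(y)+\|x-y\|^2/(2\sigma^2)\}$. Then $\log\mathbb Ee^{h(g)}\le\mathbb Ef(g)$.*

**Fact 16 (Martingale embedding [9, 10]).** *Let $Y$ have density proportional to $e^{-U(y)-\|y\|^2/(2\sigma^2)}$ with $U$ convex. Then $Y$ has the law of $\mathbb EY+\sigma\int_0^1\Gamma_\theta\,dW_\theta$ for an adapted process of symmetric matrices with $0\preceq\Gamma_\theta\preceq I$.*

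We recall the reason for Fact 16, after scaling to $\sigma=1$. Observe $Z_\theta$, defined as $\theta Y$ plus an independent Brownian bridge. Given the observations up to time $\theta$, the density of $Y$ is proportional to $e^{-U(y)-\|y-Z_\theta\|^2/(2(1-\theta))}$. Its mean is a martingale whose diffusion matrix $\Gamma_\theta$ is the conditional covariance divided by $1-\theta$. The Brascamp–Lieb inequality [4] bounds that covariance by $(1-\theta)I$.

The softmax construction below comes from [12, Proposition 3.3]. We add a quadratic penalty because our distribution is only approximately subgaussian.

**Lemma 17 (restated Lemma 9).** *Suppose $\mathcal E(w,0)\ge\phi^*-\Delta$ with $\Delta\ge1$, and let $p\sim w$. Then there is a martingale $dM_\theta=\sigma\Gamma_\theta\,dW_\theta$, with $W$ independent of $p$ and $0\preceq\Gamma_\theta\preceq I$, such that $M_0=\xi(p)$, $M_1\sim N(0,\sigma^2I)$ and $\mathbb E\|p-\xi\|^2\le24\sigma^2\Delta$.*

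*Proof.* Take $\sigma$ and $g$ from Fact 14. Put $\gamma=\phi^*-\phi(0)$. By (2), $\gamma+\mathrm{KL}(w\|\mu_0)\le\Delta$. By (3),
$$\mathbb E_{\mu_0}e^{\langle v,p\rangle}\le e^{\gamma+\|v\|^2/2}.$$
With probability $e^{-\gamma}$, let $Y$ be a sample from $\mu_0$ times a random sign, and otherwise let $Y=0$. The Chernoff bound shows that $Y$ satisfies the hypothesis of Fact 14.

Let $f$ be convex and Lipschitz, and let $h$ be as in Fact 15. Then $h$ is convex, and so is $e^h$. Hence
$$\tfrac12e^{-\gamma}\,\mathbb E_{\mu_0}e^{h}\le\mathbb Ee^{h(Y)}\le\mathbb Ee^{h(g)}\le e^{\mathbb Ef(g)} .$$
By (1), it follows that
$$\mathbb E_w[h]\le\mathbb Ef(g)+2\Delta.\tag{16}$$

From now on, $p$ ranges over the support of $w$. Let $\tau=1/\log(3n)$. For vectors $a_p$ and numbers $b_p$, define
$$f_{a,b}(y)=\tau\log\sum_pw_p\,e^{(\langle a_p,y\rangle+b_p)/\tau},$$
$$J(a,b)=\mathbb E_w\big[\langle a_p,p\rangle+b_p-\sigma^2\|a_p\|^2\big]-\mathbb Ef_{a,b}(g).$$
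The function $f_{a,b}$ is convex and Lipschitz, and $f_{a,b}(y)\ge\langle a_p,y\rangle+b_p+\tau\log w_p$ for each $p$. The corresponding $h$ therefore satisfies
$$h(p)\ge\langle a_p,p\rangle+b_p-\tfrac{\sigma^2}2\|a_p\|^2+\tau\log w_p .$$
The entropy of $w$ is at most $\log n$, so (16) gives
$$J(a,b)\le3\Delta-\tfrac{\sigma^2}2\,\mathbb E_w\|a_p\|^2.\tag{17}$$

We check that $J$ has a maximizer. It is unchanged when a constant is added to every $b_p$, so we may require $\mathbb E_w[b_p]=0$. Note that $J(0,0)=0$. On the set $\{J\ge0\}$, (17) bounds $a$. The inequality
$$\mathbb Ef_{a,b}(g)\ge f_{a,b}(0)\ge\max_p(b_p+\tau\log w_p)$$
then bounds $b$ from above, and the normalization bounds it from below. So the maximum is attained. At a maximizer, (17) gives $\sigma^2\mathbb E_w\|a_p\|^2\le6\Delta$.

Fix a maximizer, and define a distribution on $P$ for each $y$ by
$$k(p\mid y)=w_p\exp\Big(\big(\langle a_p,y\rangle+b_p-f_{a,b}(y)\big)/\tau\Big).$$
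The first-order conditions in $b_p$ and $a_p$ are
$$\mathbb E\,k(p\mid g)=w_p,\qquad\mathbb E[g\,k(p\mid g)]=w_p\,(p-2\sigma^2a_p).$$
Draw $g$, and then draw $p\sim k(\cdot\mid g)$. By these conditions, $p\sim w$ and $\xi:=\mathbb E[g\mid p]=p-2\sigma^2a_p$. Thus
$$\mathbb E\|p-\xi\|^2=4\sigma^4\,\mathbb E_w\|a_p\|^2\le24\sigma^2\Delta .$$

Given $p$, the density of $g$ is proportional to $k(p\mid y)\,e^{-\|y\|^2/(2\sigma^2)}$, and $-\log k(p\mid\cdot)$ is convex. Apply Fact 16 to each of these finitely many conditional laws, using a Brownian motion independent of $p$. The resulting martingale starts at $\xi(p)$ and ends with the law of $g$. ∎
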